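# MINIMAX OPTIMAL CONTROL WITH IRREGULAR PARAMETER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinter's minimax maximum principle requires the dynamics to depend on an unknown parameter, in a compact metric space, through a modulus of continuity that is uniform in the state and the control. We determine what can replace this hypothesis. For data that are Lipschitz in the state, uniformly in the parameter, it suffices that the velocity increments along the minimizer be weakly continuous in the parameter and *divisible*, a property of Lyapunov type. These two conditions are also necessary, if the principle is to hold for all costs that depend on the terminal state and on integrals in which the control is separated from the state and the parameter. Given weak continuity, divisibility holds whenever each individual system is continuous outside a null set of times. For an arbitrary parameter set we obtain approximate conditions, with an error term that measures the failure of divisibility. The convexified costate set of Vinter's theorem is retained, except at isolated parameter values.

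**Key words.** minimax optimal control, maximum principle, nonsmooth analysis, Lyapunov convexity, narrow operators

**AMS subject classifications.** 49K35, 49K15, 49J52, 46G10

## 1. Introduction

This paper concerns the hypotheses under which a worst case optimal control obeys a maximum principle. The data are a nonempty set $\mathcal A$, functions $f:[0,1]\times R^n\times R^m\times\mathcal A\to R^n$, $g:R^n\times\mathcal A\to R$ and $x_0:\mathcal A\to R^n$, sets $\Omega(t)\subset R^m$, and closed sets $C(\alpha)\subset R^n$. The problem is

$$
(\mathrm P)\quad\begin{cases}
\text{Minimize }\sup_{\alpha\in\mathcal A}g(x(1;\alpha),\alpha)\\
\text{over measurable }u\text{ with }u(t)\in\Omega(t)\text{ a.e., and }W^{1,1}\text{ arcs such that, for all }\alpha,\\
\dot x(t;\alpha)=f(t,x(t;\alpha),u(t),\alpha)\ \text{ a.e.},\quad x(0;\alpha)=x_0(\alpha),\quad x(1;\alpha)\in C(\alpha).
\end{cases}
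$$

A control function together with its arcs is a *process*. It is *feasible* if it meets the terminal constraints. A feasible process $(\bar u,\{\bar x(\cdot;\alpha)\})$ is a *strong local minimizer* if, for some $\epsilon>0$, no feasible process with $\sup_\alpha\|x(\cdot;\alpha)-\bar x(\cdot;\alpha)\|_C\le\epsilon$ has lower cost.

Vinter [14, Theorem 3.1] proved that such a minimizer maximizes a Hamiltonian averaged with respect to a probability measure on $\mathcal A$. He assumes that $\mathcal A$ is a compact metric space, that velocities are bounded, and that $g$ and $C$ are continuous in $\alpha$. His hypothesis (S4) further requires that, for some modulus $\theta$,

$$
\int_0^1\sup_{x\in\bar x(t;\alpha)+\delta B,\ u\in\Omega(t)}|f(t,x,u,\alpha)-f(t,x,u,\alpha')|\,dt\le\theta(\rho_{\mathcal A}(\alpha,\alpha')).\tag{1.1}
$$

This condition allows $\mathcal A$ to be approximated by finite sets, uniformly over all controls. It excludes even a sinusoidal disturbance whose frequency has no known bound.

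We remove (1.1). Under the measurability and Lipschitz hypotheses of section 3, the results are as follows.

- Theorem 3.1 gives approximate optimality conditions for an arbitrary set $\mathcal A$, with no continuity or measurability in $\alpha$.
- Theorem 3.2 gives Vinter's conclusion for compact metric $\mathcal A$ when the velocity increments are weakly continuous in $\alpha$ and divisible. Velocities may be unbounded, and $g$ and $C$ need not be continuous in $\alpha$.
- Theorem 3.3 shows that these two conditions are necessary for the principle to hold throughout a natural class of problems with the given dynamics.

Several lines of work are related. Minimax maximum principles are developed in [2], and extended to state constraints in [6] and to mixed constraints in [1]. Scagliotti [11] permits unbounded velocities in control-affine systems that are Lipschitz in a parameter from a compact Euclidean set. Warga [15, Chapters IX and X] and Palladino [9] treat an opponent who chooses a function of time. When the two players are not additively coupled, they pass to hyperrelaxed controls and a different Hamiltonian. Our results do not contain theirs. We identify instead when the ordinary averaged Hamiltonian suffices. We know of no earlier characterization of this kind.

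Divisibility is narrowness of an associated operator on $L^1$, in the sense of Plichko and Popov [10]. Its connection with Lyapunov's theorem is studied by Kadets and Popov [5]. Our proofs also use the diffuse perturbations of infinite dimensional control theory [7], Ekeland's principle as in [14], and the familiar passage from finitely many variations to all of them by compactness (see [4]).

As for notation, $B$ is the closed unit ball and $B_{\mathcal A}(\alpha,\epsilon)$ is a closed ball in $\mathcal A$. The limiting subdifferential and limiting normal cone [13] are written $\partial$ and $N_C$. For a measurable set $E$, we write $|E|$ for its measure, $\chi_E$ for its indicator function, and $[h]_E:=|E|^{-1}\int_Eh\,dt$. All sets of times below are measurable.

## 2. Divisible families

Let $S\subset[0,1]$, and let $\mathcal F$ be a subset of $L^\infty(S;R^n)$ bounded by $M$. Functions are extended by zero outside $S$. Define the *index*

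$$
\beta(\mathcal F):=\sup_{A\subset S,\ |A|>0,\ \tau>0}\ \ \inf_{E\subset A,\ 0<|E|\le\tau}\ \ \sup_{h\in\mathcal F}\big|[h]_E-[h]_A\big|,
$$

with $\beta(\mathcal F)=0$ if $|S|=0$. We call $\mathcal F$ *divisible* if $\beta(\mathcal F)=0$. This means that every set of times has arbitrarily small subsets that are representative for all members of $\mathcal F$ at once.

**Lemma 2.1.** *Take $A\subset S$, $\theta\in[0,1)$, $\eta>0$ and $\omega\in L^\infty(S;R^d)$. There is $E\subset A$ with $|E|=\theta|A|$ such that*

$$
\sup_{h\in\mathcal F,\ t\in[0,1]}\Big|\int_0^t(\chi_E-\theta\chi_A)h\,ds\Big|\le\beta(\mathcal F)\,\theta|A|+\eta,\qquad\Big|\int_0^1(\chi_E-\theta\chi_A)\omega\,ds\Big|\le\eta .
$$

*Proof.* We use an exhaustion argument of a kind standard for narrow operators (cf. [8, Theorem 2.2]). Assume $|A|>0$ and fix $\beta'>\beta(\mathcal F)$. Let $\mathcal E$ consist of the sets $E\subset A$ such that

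$$
|E|\le\theta|A|,\qquad\sup_h\big|[h]_{A\setminus E}-[h]_A\big|\le\frac{\beta'|E|}{(1-\theta)|A|}.
$$

This class contains $\emptyset$ and is closed under increasing countable unions. It therefore has a member $E$ that is maximal up to null sets.

Suppose $|E|<\theta|A|$, and put $A'=A\setminus E$. Choose $E'\subset A'$ with $0<|E'|\le\theta|A|-|E|$ and $\sup_h|[h]_{E'}-[h]_{A'}|\le\beta'$. We have $|A'\setminus E'|\ge(1-\theta)|A|$ and

$$
|A'\setminus E'|\big([h]_{A'\setminus E'}-[h]_{A'}\big)=|E'|\big([h]_{A'}-[h]_{E'}\big).
$$

Hence $E\cup E'\in\mathcal E$, contradicting maximality. So $|E|=\theta|A|$, and for all $h\in\mathcal F$,

$$
\Big|\int_0^1(\chi_E-\theta\chi_A)h\,ds\Big|=(1-\theta)|A|\,\big|[h]_A-[h]_{A\setminus E}\big|\le\beta'\theta|A|.
$$

Now divide $[0,1]$ into $\nu$ equal intervals. Partition $A$ into finitely many pieces, each lying in one interval, on each of which $\omega$ oscillates by at most $1/\nu$. Apply the construction to every piece and take the union. For each $t$, at most one interval is only partly contained in $[0,t]$. The two expressions in the lemma are therefore at most $\beta'\theta|A|+M/\nu$ and $1/\nu$. Take $\nu$ large and $\beta'$ close to $\beta(\mathcal F)$. □

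By the lemma, if $\mathcal F$ is divisible then so is $\{(h,\omega)\mid h\in\mathcal F\}$. The lemma and repeated halving also show that divisibility is equivalent to the following: each $A$ splits into halves of equal measure whose $h$-integrals differ arbitrarily little, uniformly in $h$. This is narrowness of the operator $\varphi\mapsto(\int\varphi h\,dt)_{h\in\mathcal F}$.

We next give a criterion that requires no norm compactness. Borrowing a term from empirical process theory [12], call $\{h:|h-h_0|\le\psi\text{ a.e.}\}$, with $h_0,\psi$ integrable, a *bracket* of size $\int\psi\,dt$.

**Proposition 2.2.** *Let $K\subset L^\infty(S;R^n)$ be weak\* compact. Suppose that, for each $\eta>0$, $K$ is a countable union of sets, each either totally bounded in $L^1$ or contained in a bracket of size at most $\eta$. Then $K$ is divisible.*

The proof is a gliding hump argument, in the spirit of the known narrowness of operators into $c_0$ (see [8, section 5]). A different criterion, in terms of copies of $\ell^1$, is due to Bourgain and Rosenthal [3].

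*Proof.* Let $M$ bound $K$. Fix $A\subset S$ with $|A|>0$, and $\eta\in(0,1/2)$. Write $K=\bigcup_iK_i$ as in the statement, with brackets of size at most $\eta|A|$. Set

$$
e(E,h):=|[h]_E-[h]_A|,\qquad c:=(4+2M)\eta .
$$

Call a weak\* closed set $L\subset K$ *good* if it has the following property. For all $i$, $\gamma>0$, $D\subset A$ and $\tau>0$ with $|D|+\tau\le\eta|A|$, there is $E\subset A\setminus D$ with $|E|=\tau$ and

$$
e(E,\cdot)<c+\gamma\quad\text{on }L\cup K_1\cup\dots\cup K_i .
$$

*The empty set is good.* Put $A'=A\setminus D$, so that $|A'|\ge|A|/2\geq\tau$. By Lyapunov's theorem there is $E\subset A'$ of measure $\tau$ on which finitely many prescribed integrable functions have the same means as on $A'$. For each of $K_1,\dots,K_i$, prescribe either the functions $h_0,\psi$ of its bracket or a finite $\gamma\tau/3$-net in $L^1$. Then $|[h]_E-[h]_{A'}|$ is at most $2[\psi]_{A'}\le4\eta$ in the first case and $2\gamma/3$ in the second. Since $|[h]_{A'}-[h]_A|\le2M\eta$, the claim follows.

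*If $L$ is closed and, for some $j$, all closed subsets of $L\setminus K_j$ are good, then $L$ is good.* Take $i,\gamma,D,\tau$ as above; we may assume $i\ge j$. Choose $\nu>4M/\gamma$. We select successively disjoint sets $E_1,\dots,E_\nu\subset A\setminus D$, each of measure $\tau/\nu$, such that

$$
e(E_l,\cdot)<c+\gamma/2\quad\text{on }K_1\cup\dots\cup K_i\cup L_1\cup\dots\cup L_{l-1},
$$

where $L_l:=\{h\in L\mid e(E_l,h)\ge c+\gamma/2\}$. Each selection is possible because $L_1\cup\dots\cup L_{l-1}$ is a closed subset of $L\setminus K_j$, and hence good.

The sets $L_l$ are pairwise disjoint. So for $E=\bigcup_lE_l$ and $h\in L\cup K_1\cup\dots\cup K_i$,

$$
e(E,h)\le\frac1\nu\sum_le(E_l,h)\le c+\frac\gamma2+\frac{2M}\nu<c+\gamma .
$$

*The set $K$ is good.* Otherwise the last claim yields closed sets $K\supset L^1\supset L^2\supset\cdots$, none of them good, with $L^j\cap K_j=\emptyset$. They are nonempty and compact, so they have a common point. That point lies in no $K_j$, which is impossible.

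Taking $D=\emptyset$, $\tau=\eta|A|$ and $\gamma=\eta$, we obtain $E\subset A$ with $0<|E|\le\eta$ and $e(E,\cdot)<(5+2M)\eta$ on $K$. Since $A$ and $\eta$ were arbitrary, $\beta(K)=0$. □

In particular, a bounded subset of $L^\infty$ that is totally bounded in $L^1$ is divisible: apply the proposition to its $L^1$ closure.

## 3. Maximum principles for the general minimax problem

Fix a process $(\bar u,\{\bar x(\cdot;\alpha)\})$. Define the Hamiltonian and the *velocity increment* by

$$
H(t,x,p,u,\alpha):=p\cdot f(t,x,u,\alpha),\qquad h(t,w,\alpha):=f(t,\bar x(t;\alpha),w,\alpha)-f(t,\bar x(t;\alpha),\bar u(t),\alpha).
$$

We assume the following, for some $\delta\in(0,1]$.

**(H1)** The graph of $\Omega$, and $f(\cdot,x,\cdot,\alpha)$ for each $(x,\alpha)$, are $\mathcal L\times\mathcal B^m$ measurable.

**(H2)** There is a finite, nonnegative, $\mathcal L\times\mathcal B^m$ measurable function $k$, with $\bar k(t):=k(t,\bar u(t))$ integrable, such that for a.e. $t$,

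$$
|f(t,x,w,\alpha)-f(t,x',w,\alpha)|\le k(t,w)|x-x'|,\qquad|h(t,w,\alpha)|\le k(t,w)
$$

for all $\alpha\in\mathcal A$, $w\in\Omega(t)$ and $x,x'\in\bar x(t;\alpha)+\delta B$.

**(H3)** The cost $\bar J:=\sup_\alpha g(\bar x(1;\alpha),\alpha)$ is finite. Each $g(\cdot,\alpha)$ is Lipschitz on $\bar x(1;\alpha)+\delta B$, with a common constant $k_g$.

Put $\Gamma:=\exp\int_0^1\bar k\,dt$ and $\kappa:=(1+k_g)\Gamma$.

For a control function $v$, write $S_v:=\{t\mid v(t)\ne\bar u(t)\}$ and $h_v(t;\alpha):=h(t,v(t),\alpha)$. We call $v$ a *test control* if $k(t,v(t))+\bar k(t)$ is essentially bounded on $S_v$. In that case $\beta(v)$ denotes the index of the family $\{h_v(\cdot;\alpha)\mid\alpha\in\mathcal A\}$ on $S_v$.

The costate sets are those of [14]. For $0\le\epsilon<\delta$, define

$$
G_\epsilon(x,\alpha):=\begin{cases}\partial_xg(x,\alpha)&\text{if }g(x,\alpha)\ge\bar J-\epsilon,\\ \emptyset&\text{otherwise,}\end{cases}\qquad N(x,\alpha):=\{\xi\in N_{C(\alpha)}(x)\mid|\xi|=1\},
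$$

$$
T_\epsilon(\alpha):=\bigcup_{x\in\bar x(1;\alpha)+\epsilon B}\ \bigcup_{r\in[0,1]}\big(rG_\epsilon(x,\alpha)+(1-r)N(x,\alpha)\big),
$$

with the convention $0\cdot\emptyset=\{0\}$. (The threshold in $G_\epsilon$ is printed in [14, (3.1)] as $\max_{\alpha'}g(x,\alpha')$. We use $\bar J$, which is the reading applied in [14, Proposition 5.1].)

Let $Q_\epsilon(\alpha)$ be the set of $p\in W^{1,1}$ such that

$$
-\dot p(t)\in\bigcup_{x\in\bar x(t;\alpha)+\epsilon B}\operatorname{co}\partial_xH(t,x,p(t),\bar u(t),\alpha)\ \text{ a.e.},\qquad-p(1)\in T_\epsilon(\alpha).
$$

The first theorem requires no structure on $\mathcal A$.

**Theorem 3.1.** *Let $\mathcal A$ be any nonempty set, and let $(\bar u,\{\bar x(\cdot;\alpha)\})$ be a strong local minimizer for (P) satisfying (H1)–(H3). Take test controls $v_1,\dots,v_l$ and $\epsilon\in(0,\delta)$. Then there are finitely many distinct points $\alpha_i\in\mathcal A$, weights $\lambda_i>0$ with sum $1$, and arcs $p_i\in Q_\epsilon(\alpha_i)$ such that*

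$$
\sum_i\lambda_i\int_0^1p_i(t)\cdot h_{v_j}(t;\alpha_i)\,dt\le\kappa\,\beta(v_j)\,|S_{v_j}|+\epsilon,\qquad j=1,\dots,l.\tag{3.1}
$$

Now let $(\mathcal A,\rho_{\mathcal A})$ be a compact metric space. Taking closures in $W^{1,1}$, define

$$
\overline Q_0(\alpha):=\bigcap_{0<\epsilon<\delta}\overline{\operatorname{co}}\bigcup_{\alpha'\in B_{\mathcal A}(\alpha,\epsilon)}Q_\epsilon(\alpha').
$$

We need one more measurability hypothesis, and the two conditions that replace (1.1).

**(H4)** After deletion of a null set of times, $h$ is $\mathcal L\times\mathcal B^m\times\mathcal B_{\mathcal A}$ measurable on $\operatorname{Gr}\Omega\times\mathcal A$.

**(W)** For each test control $v$, the map $\alpha\mapsto\int_0^1h_v(t;\alpha)\,dt$ is continuous.

**(D)** For each test control $v$, we have $\beta(v)=0$.

If $v$ is a test control and $A\subset S_v$, then the control $v_A$, equal to $v$ on $A$ and to $\bar u$ elsewhere, is also a test control. Hence (W) says that $\alpha\mapsto h_v(\cdot;\alpha)$ is weak\* continuous into $L^\infty$. Note also that $\beta(v_A)\le\beta(v)$.

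**Theorem 3.2.** *Let $\mathcal A$ be a compact metric space, and let $(\bar u,\{\bar x(\cdot;\alpha)\})$ be a strong local minimizer for (P) satisfying (H1)–(H4) and (W). Then there are a Radon probability measure $\Lambda$ on $\mathcal A$ and a Borel map $\alpha\mapsto p(\cdot;\alpha)\in C([0,1];R^n)$ such that:*

(i) *$p(\cdot;\alpha)\in\overline Q_0(\alpha)$ for $\Lambda$-a.e. $\alpha$;*

(ii) *$p(\cdot;\alpha)\in Q_0(\alpha)$ at every isolated point $\alpha$ with $\Lambda(\{\alpha\})>0$;*

(iii) *for each test control $v$, $\int p(t;\alpha)\cdot h_v(t;\alpha)\,\Lambda(d\alpha)\le\kappa\beta(v)$ for a.e. $t$.*

*If (D) also holds, then*

(iv) *for a.e. $t$ and all $w\in\Omega(t)$,*

$$
\int\Big[H(t,\bar x(t;\alpha),p(t;\alpha),w,\alpha)-H(t,\bar x(t;\alpha),p(t;\alpha),\bar u(t),\alpha)\Big]\Lambda(d\alpha)\le0 .
$$

Assertions (i) and (iv) form the conclusion of [14, Theorem 3.1]. We write (iv) as a difference because $f$ is not assumed bounded.

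To state the converse, we let the cost depend on running integrals. An *augmentation* of the system appends states $y\in R^d$ governed by

$$
\dot y=L_0(t,u)+L_1(t,x,\alpha),\qquad y(0;\alpha)=y_0(\alpha).
$$

We require that $L_0$ be $\mathcal L\times\mathcal B^m$ measurable, and that $\bar u$ generate a process of the enlarged system satisfying (H1) and (H2). The new states do not affect $x$, and they introduce no further coupling between $u$ and $\alpha$.

An *augmented problem* is a problem (P) for an augmentation, satisfying (H3), for which this process is a strong local minimizer.

**Theorem 3.3.** *Let $(\bar u,\{\bar x(\cdot;\alpha)\})$ be a process satisfying (H1) and (H2).*

(a) *Let $\mathcal A$ be any set, $v$ a test control, and $0<\eta<\beta(v)$. Then there are a set $A\subset S_v$ with $|A|>0$ and an augmented problem without endpoint constraints, in which*

$$
\int_0^1p(t)\cdot h_{v_A}(t;\alpha)\,dt=\eta|A|\quad\text{for all }\alpha\in\mathcal A,\ 0\le\epsilon<\delta,\ p\in Q_\epsilon(\alpha).
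$$

*Here $h$ and $Q_\epsilon$ refer to the augmented problem.*

(b) *Let $\mathcal A$ be a compact metric space, and assume (H4). Then every augmented problem has multipliers satisfying (i) and (iv) of Theorem 3.2 if and only if (W) and (D) hold.*

## 4. Discussion

Theorem 3.3(a) shows that the term $\beta(v_j)$ cannot be dropped from (3.1) for any system that violates (D). The obstruction already occurs for linear systems. As in Warga's adverse control problems [15], a rich family of disturbances can respond to the fine structure of the control.

**Example 4.1.** Let

$$
\mathcal A=\Big\{a\in L^\infty(0,1)\ \Big|\ |a|\le1,\ \int_0^1a\,dt=0\Big\},
$$

with a metric for the weak\* topology. Represent $a(t)$ by $\limsup_jj\int_t^{t+1/j}a\,ds$, which is jointly Borel in $(t,a)$. Consider

$$
\dot x_1=a(t)u,\quad\dot x_2=u,\quad x(0)=0,\quad u\in\{0,1\},\quad g=x_1-\tfrac12x_2,
$$

with no endpoint constraints. Every hypothesis of [14, Theorem 3.1] holds except (1.1), and (W) holds as well.

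If $u=\chi_E$ and $x_2(1)=|E|\le1/2$, the worst case cost is $|E|/2\ge0$. So $\bar u=0$ is a strong local minimizer. The only costate is $(-1,1/2)$, and (iv) would require $\int a(t)\,\Lambda(da)\ge1/2$ for a.e. $t$. Integration in $t$ gives $0\ge1/2$. Thus weak continuity alone is not enough.

Two limitations should be noted. First, Theorem 3.3 characterizes validity over a class of problems. An individual problem that violates (D) may still obey the principle, for instance because of convexity.

Second, we retain $\overline Q_0$ at nonisolated points. Examples 4.1 and 4.2 of [14] show that it cannot in general be replaced by $Q_0$. The degeneracy discussed there, for equality constraints at nonisolated parameter values, therefore remains.

## 5. Special cases

We begin with conditions under which (D) follows from (W).

**Proposition 5.1.** *Let $\mathcal A$ be a compact metric space, and assume (H1), (H2) and (W). Then (D) holds in each of the following cases.*

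(a) *For each test control $v$, $\mathcal A$ is a countable union of compact sets on each of which $\alpha\mapsto h_v(\cdot;\alpha)$ is norm continuous into $L^1$. This is automatic if $\mathcal A$ is countable.*

(b) *For each $\alpha$ there is a null set $Z_\alpha\subset[0,1]$ such that $f(\cdot,\cdot,\cdot,\alpha)$ is continuous at every $(t,x,w)$ with $t\notin Z_\alpha$.*

In (b), no uniformity in $\alpha$ is required of the continuity or of the null sets.

*Proof.* By (W), the set $K=\{h_v(\cdot;\alpha)\mid\alpha\in\mathcal A\}$ is weak\* compact. In case (a), Proposition 2.2 applies directly.

In case (b), let $\mathcal P_i$ be the following finite partition of $S_v$. Its cells are the sets on which $(t,v(t),\bar u(t))$ lies in a given half-open dyadic cube of side $2^{-i}$ in $[-i,i)^{1+2m}$, together with the remainder.

Fix $\alpha$. Then $h_v(t;\alpha)$ is a function of $(t,v(t),\bar u(t))$ that is continuous at points with $t\notin Z_\alpha$. Its essential oscillation on the cell containing $t$ therefore tends to zero, boundedly, for a.e. $t$.

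By dominated convergence, $h_v(\cdot;\alpha)$ lies in a bracket of size at most $\eta$ whose functions $h_0,\psi$ take constant rational values on the cells of some $\mathcal P_i$. There are only countably many such brackets, so Proposition 2.2 applies. □

**Vinter's theorems.** Under hypotheses (S1)–(S4) of [14], conditions (H1)–(H3) hold with $k(t,w)=k_f(t)+2c_f$, in the notation of that paper. By (1.1) and Gronwall's inequality, $\alpha\mapsto\bar x(\cdot;\alpha)$ is continuous. Together with (S1) and (S2), this gives (H4). Using (1.1) again, $\alpha\mapsto h_v(\cdot;\alpha)$ is norm continuous into $L^1$, which gives (W) and (D). Theorem 3.2 therefore contains both Theorem 3.1 and Theorem 3.2 of [14], the latter through assertion (ii).

**A disturbance of unknown frequency.** Let

$$
f=f_0(t,x,u)+\sin(\omega t+\varphi)f_1(t,x,u),\qquad\alpha=(\omega,\varphi)\in[0,\infty)\times(R/2\pi Z).
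$$

Assume that $f_0,f_1$ are bounded, Borel measurable and globally Lipschitz in $x$, that $\Omega$ has measurable graph, and that $g$ is Lipschitz. Assume also that $x_0$, $g$ and $C$ do not depend on $\alpha$.

Compactify the parameter set by one point $\infty$, at which $f=f_0$. By the Riemann–Lebesgue lemma and Gronwall's inequality, $\alpha\mapsto x(\cdot;\alpha)$ is continuous for each control. The added point therefore changes neither costs, feasibility nor local minimality, and (H4) and (W) hold. Proposition 5.1(a) applies with the sets $\{\omega\le i\}$ and $\{\infty\}$. So all of Theorem 3.2 holds.

Unless $f_1(t,\bar x(t;\infty),\bar u(t))=0$ a.e., this problem lies outside [14] for every compact metrization. Indeed, the hypotheses there make $\{\dot{\bar x}(\cdot;\alpha)\}$ relatively compact in $L^1$. Here these velocities converge weakly, but not strongly, as $\omega\to\infty$.

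**Additive disturbances.** Let $f=f_0(t,x,u)+f_1(t,x,\alpha)$, with $x_0$ fixed and both terms bounded and Lipschitz in $x$ with a common constant. The set $\mathcal A$ is arbitrary. The arcs $\bar x(\cdot;\alpha)$ form a totally bounded set, by the Arzelà–Ascoli theorem, and $h_v(\cdot;\alpha)$ is a Lipschitz function of the arc. Hence (D) holds, however irregular the family $f_1$ may be.

## 6. Proofs of Theorems 3.1–3.3

We use the nonsmooth maximum principle [13, Theorem 6.2.1] only in the following control-free form.

Suppose $\bar z$ locally minimizes $\ell_0(z(0))+\ell_1(z(1))$ over solutions of $\dot z=b(t,z)$ with $z(0)\in C_0$. Assume that $C_0$ is closed, that $\ell_0,\ell_1$ are locally Lipschitz, and that $b$ is measurable in $t$ and Lipschitz near $\bar z$ with an integrable constant. Then some $q\in W^{1,1}$ satisfies

$$
-\dot q\in\operatorname{co}\partial_z(q\cdot b)(t,\bar z(t))\ \text{ a.e.},\quad q(0)\in\partial\ell_0(\bar z(0))+N_{C_0}(\bar z(0)),\quad-q(1)\in\partial\ell_1(\bar z(1)).\tag{6.1}
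$$

### 6.1. Proof of Theorem 3.1

We first reduce the problem to finitely many scalar variables, and only then replace $\mathcal A$ by a finite set. In this order, the second reduction needs no regularity in $\alpha$.

Abbreviate $h_{v_j}$, $S_{v_j}$ and $\beta(v_j)$ to $h_j$, $S_j$ and $\beta_j$. Choose $M\ge1$ such that $k(t,v_j(t))+\bar k(t)\le M$ a.e. on $S_j$, for every $j$.

**Step 1: trajectory estimates.** The *response* to $d\in L^1$, at the parameter value $\alpha$, is the solution of

$$
\dot y=f(t,y,\bar u(t),\alpha)+d(t),\qquad y(0)=x_0(\alpha).
$$

The response to $0$ is $\bar x(\cdot;\alpha)$. As long as two responses remain in the $\delta$-tube about this arc, Gronwall's inequality gives

$$
\|y-y'\|_C\le\Gamma\max_t\Big|\int_0^t(d-d')\,ds\Big|.\tag{6.2}
$$

Let $\Delta(u,u'):=|\{u\ne u'\}|$, and fix $\sigma_0>0$ with $2M\Gamma\sigma_0<\delta$. Let $\mathcal W$ be the set of control functions $u$ such that $|S_u|\le\sigma_0$ and $k(t,u(t))+\bar k(t)\le M$ a.e. on $S_u$. The metric space $(\mathcal W,\Delta)$ is complete.

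For $u\in\mathcal W$, the state trajectory $x_u(\cdot;\alpha)$ is the response to

$$
d_u(t;\alpha):=f(t,x_u(t;\alpha),u(t),\alpha)-f(t,x_u(t;\alpha),\bar u(t),\alpha).
$$

This function vanishes off $S_u$. Inside the tube,

$$
|d_u-h_u|\le M|x_u-\bar x|,\qquad|d_u|\le2M.\tag{6.3}
$$

By (6.2), $x_u$ cannot reach the boundary of the tube, so it exists on all of $[0,1]$. For $u,u'\in\mathcal W$ we also have

$$
\|d_u-d_{u'}\|_{L^1}\le4M\Delta(u,u')+M\sigma_0\|x_u-x_{u'}\|_C .
$$

Since $M\Gamma\sigma_0<1/2$, it follows that, for every $\alpha$,

$$
\|x_u-\bar x\|_C\le2M\Gamma|S_u|,\qquad\|x_u-x_{u'}\|_C\le8M\Gamma\Delta(u,u').\tag{6.4}
$$

**Step 2: a penalty function.** Take a small $\sigma\in(0,\sigma_0/2)$. Put $b_\alpha(z):=\max\{g(z,\alpha)-\bar J+\sigma^2,0\}$ and

$$
\phi_\alpha(x):=\min\Big\{\sqrt{|x-z|^2+b_\alpha(z)^2}\ \Big|\ z\in C(\alpha)\cap(\bar x(1;\alpha)+\delta B)\Big\}.
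$$

This function is $1$-Lipschitz, and $\phi_\alpha(x)\le|x-\bar x(1;\alpha)|+\sigma^2$.

**Lemma 6.1.** *Suppose that $2|x-\bar x(1;\alpha)|+\sigma^2\le\epsilon<\delta$, that $\phi_\alpha(x)>0$, and that $\xi\in\partial\phi_\alpha(x)$. Then $\xi\in\varrho\,T_\epsilon(\alpha)$ for some $\varrho\ge1/(1+k_g)$.*

*Proof.* Let $x'$ be near $x$, and let $z'$ attain the minimum defining $\phi_\alpha(x')$. The smooth function $\sqrt{|\cdot-z'|^2+b_\alpha(z')^2}$ majorizes $\phi_\alpha$ and agrees with it at $x'$. Any proximal subgradient at $x'$ therefore equals $(x'-z')/\phi_\alpha(x')$. Passing to the limit, we find that

$$
\xi=(x-z)/\phi_\alpha(x)
$$

for some $z$ attaining the minimum at $x$.

We have $|z-\bar x(1;\alpha)|\le\epsilon<\delta$, so $z$ locally minimizes $|x-\cdot|^2+b_\alpha^2$ over $C(\alpha)$. The sum and chain rules give

$$
\xi=\lambda\zeta+\xi',\qquad\lambda:=b_\alpha(z)/\phi_\alpha(x),\quad\zeta\in\partial_xg(z,\alpha),\quad\xi'\in N_{C(\alpha)}(z).
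$$

If $\lambda>0$, then $g(z,\alpha)>\bar J-\sigma^2$, and so $\zeta\in G_\epsilon(z,\alpha)$.

Set $\varrho=\lambda+|\xi'|$. Since $|\xi|^2+\lambda^2=1$, we have $1\le|\xi|+\lambda\le(1+k_g)\varrho$. Finally, $\xi/\varrho\in T_\epsilon(\alpha)$, with $r=\lambda/\varrho$. □

The functional $\Phi(u):=\sup_\alpha\phi_\alpha(x_u(1;\alpha))$ is nonnegative and continuous on $\mathcal W$, and $\Phi(\bar u)\le\sigma^2$. Ekeland's principle provides $u^*\in\mathcal W$ such that

$$
|S_{u^*}|\le\sigma,\qquad\Phi(u)\ge\Phi(u^*)-\sigma\Delta(u,u^*)\quad\text{for all }u\in\mathcal W.\tag{6.5}
$$

For small $\sigma$ we have $\Phi(u^*)>0$. Otherwise $u^*$ would be feasible with cost at most $\bar J-\sigma^2$, which (6.4) and local minimality exclude.

**Step 3: reduction to finitely many variables.** Let $\Theta:=\{\theta\in R^l_+\mid|\theta|_1\le\sigma\}$, where $|\theta|_1=\sum_j\theta_j$. For $\theta\in\Theta$, let $y_\theta(\cdot;\alpha)$ be the response to $d_{u^*}+\sum_j\theta_jh_j$. Then $y_0=x_{u^*}$, and (6.2) gives

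$$
\|y_\theta-\bar x\|_C\le3M\Gamma\sigma<\delta,\qquad\|y_\theta-y_{\theta'}\|_C\le M\Gamma|\theta-\theta'|_1.\tag{6.6}
$$

Put $\Psi(\theta):=\sup_\alpha\phi_\alpha(y_\theta(1;\alpha))$ and $c:=1+\Gamma(1+2M+12M^2\Gamma)$. We claim that

$$
\Psi(\theta)\ge\Psi(0)-\sum_j\big(\Gamma\beta_j|S_j|+c\sigma\big)\theta_j\qquad\text{for all }\theta\in\Theta.\tag{6.7}
$$

Fix $\theta$. Using Lemma 2.1 with $\eta=\sigma\theta_j$, choose successively

$$
E_j\subset A_j:=S_j\setminus(S_{u^*}\cup E_1\cup\dots\cup E_{j-1}),\qquad|E_j|=\theta_j|A_j|.
$$

(If $\theta_j=0$, take $E_j=\emptyset$.) Since $|S_j\setminus A_j|\le2\sigma$,

$$
\Big|\int_0^t(\chi_{E_j}-\theta_j)h_j(s;\alpha)\,ds\Big|\le\big(\beta_j|S_j|+(1+2M)\sigma\big)\theta_j\quad\text{for all }t,\alpha.\tag{6.8}
$$

Let $u$ equal $v_j$ on each $E_j$, and $u^*$ elsewhere. Then $|S_u|\le2\sigma$, so $u\in\mathcal W$, and $\Delta(u,u^*)\le|\theta|_1$. Consider the function $d_u-d_{u^*}-\sum_j\chi_{E_j}h_j$. By (H2), (6.3) and (6.4), it is

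- bounded by $8M^2\Gamma|\theta|_1$ on $S_{u^*}$;
- bounded by $4M^2\Gamma\sigma$ on $\bigcup_jE_j$;
- zero elsewhere.

Its $L^1$ norm is thus at most $12M^2\Gamma\sigma|\theta|_1$. Combining this with (6.8) and (6.2), we obtain, for every $\alpha$,

$$
\|x_u-y_\theta\|_C\le\sum_j\big(\Gamma\beta_j|S_j|+(c-1)\sigma\big)\theta_j .
$$

Now (6.7) follows from (6.5), because each $\phi_\alpha$ is $1$-Lipschitz and $\Psi(0)=\Phi(u^*)$.

**Step 4: reduction to finitely many parameter values.** By (6.6), the functions $\theta\mapsto\phi_\alpha(y_\theta(1;\alpha))$ have the common Lipschitz constant $M\Gamma$ on the compact set $\Theta$. So for any $\gamma>0$ there are finitely many distinct points $\alpha_i$ such that

$$
\Psi'(\theta):=\max_i\phi_{\alpha_i}(y_\theta(1;\alpha_i))\ge\Psi(\theta)-\gamma\quad\text{on }\Theta .
$$

Put $a_j:=\Gamma\beta_j|S_j|+(c+1)\sigma$, and let $\theta^*$ minimize $\Psi'(\theta)+a\cdot\theta$ over $\Theta$. By (6.7),

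$$
\Psi(0)\ge\Psi'(\theta^*)+a\cdot\theta^*\ge\Psi(0)-\gamma+\sigma|\theta^*|_1 .
$$

Hence $|\theta^*|_1\le\gamma/\sigma$, and $\Psi'(\theta^*)\ge\Psi(0)-\gamma-M\Gamma\gamma/\sigma$. Choose $\gamma$ so small that $|\theta^*|_1<\sigma$ and $\Psi'(\theta^*)>0$.

**Step 5: multipliers.** Regard $\theta$ as a constant state with initial value in $R^l_+$. Apply (6.1) to the system with states $\theta$ and $y_i:=y_\theta(\cdot;\alpha_i)$, at $\theta=\theta^*$. We evaluate the terminal subdifferential by the max rule [13, Theorem 5.5.2].

This yields arcs $q_i$ and numbers $\mu_i\ge0$ with sum $1$ such that

$$
-\dot q_i\in\operatorname{co}\partial_xH(t,y_i(t),q_i(t),\bar u(t),\alpha_i)\ \text{ a.e.},\qquad-q_i(1)\in\mu_i\,\partial\phi_{\alpha_i}(y_i(1)).
$$

Moreover, $\mu_i=0$ unless $\phi_{\alpha_i}(y_i(1))=\Psi'(\theta^*)>0$.

The costate of $\theta_j$ has derivative $-\sum_iq_i\cdot h_j(t;\alpha_i)$. It vanishes at $t=1$ and is at most $a_j$ at $t=0$. Therefore

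$$
\sum_i\int_0^1q_i(t)\cdot h_j(t;\alpha_i)\,dt\le a_j.\tag{6.9}
$$

If $\mu_i=0$, then $q_i\equiv0$, and we discard that index. Take $\sigma$ so small that $6M\Gamma\sigma+\sigma^2\le\epsilon$. For the remaining indices, (6.6), Lemma 6.1 and positive homogeneity give

$$
q_i=\mu_i\varrho_ip_i,\qquad p_i\in Q_\epsilon(\alpha_i),\quad\varrho_i\ge1/(1+k_g).
$$

Let $\lambda_i$ be the numbers $\mu_i\varrho_i$, normalized to have sum $1$. By (6.9), the left side of (3.1) is at most

$$
(1+k_g)a_j=\kappa\beta_j|S_j|+(1+k_g)(c+1)\sigma .
$$

Since $c$ does not depend on $\sigma$, (3.1) holds for small $\sigma$. □

### 6.2. Proof of Theorem 3.2

Every $Q_\epsilon(\alpha)$ is contained in

$$
P:=\{p\in W^{1,1}\mid\|p\|_C\le\kappa,\ |\dot p|\le\kappa\bar k\text{ a.e.}\}.
$$

This set is convex and compact in the uniform topology, which we use on it. Uniformly convergent sequences in $P$ converge weakly in $W^{1,1}$, by the Dunford–Pettis theorem. Hence convex subsets of $P$ that are closed in $W^{1,1}$ are also uniformly closed.

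For each finite set of test controls and each $\epsilon$, Theorem 3.1 supplies a probability measure $\sum_i\lambda_i\delta_{(\alpha_i,p_i)}$ on the compact metric space $\mathcal A\times P$. Direct these measures by enlarging the finite set and decreasing $\epsilon$. Let $\pi$ be the weak\* limit of a subnet.

By (W), the function $(\alpha,p)\mapsto\int_0^1p\cdot h_v(t;\alpha)\,dt$ is continuous. So for every test control $v$,

$$
\int_{\mathcal A\times P}\int_0^1p(t)\cdot h_v(t;\alpha)\,dt\,\pi(d\alpha,dp)\le\kappa\beta(v)|S_v|.\tag{6.10}
$$

The sets $Q_\epsilon(\alpha)$ decrease as $\epsilon$ decreases. Therefore $\pi$ is concentrated on the closed set

$$
Z:=\bigcap_{0<\epsilon<\delta}\overline{\operatorname{Gr}Q_\epsilon}.
$$

Let $\Lambda$ be the marginal of $\pi$ on $\mathcal A$. Disintegrate $\pi=\Lambda(d\alpha)\pi_\alpha(dp)$, and define the Borel map

$$
p(\cdot;\alpha):=\int_Pp\,\pi_\alpha(dp).
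$$

*Proof of (i).* Suppose $(\alpha,p)\in Z$. For each $\epsilon$, the arc $p$ is a uniform limit of elements of $\bigcup_{\alpha'\in B_{\mathcal A}(\alpha,\epsilon)}Q_\epsilon(\alpha')$. Thus $p\in\overline Q_0(\alpha)$. This set is convex and uniformly closed, so it contains the barycenter of $\pi_\alpha$ for $\Lambda$-a.e. $\alpha$.

*Proof of (ii).* If $\alpha$ is isolated, then $\{\alpha\}\times P$ is both open and closed. The restrictions of the approximating measures to this set converge to the restriction of $\pi$. Each is a multiple of a Dirac mass, because the $\alpha_i$ are distinct. The same is then true of the limit.

Hence, if $\Lambda(\{\alpha\})>0$, the arc $p=p(\cdot;\alpha)$ is the uniform limit of arcs $p_i\in Q_{\epsilon_i}(\alpha)$ with $\epsilon_i\downarrow0$. The derivatives converge weakly in $L^1$. For a.e. $t$, the multifunction $(x,p)\mapsto\operatorname{co}\partial_xH(t,x,p,\bar u(t),\alpha)$ is upper semicontinuous, with compact convex values, for $x$ inside the tube. Mazur's lemma therefore gives the adjoint inclusion with $\epsilon=0$.

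For the terminal condition, extract a subsequence along which the weights $r$ converge, as do the subgradients and unit normals whose limiting weights are positive. The graphs of $\partial_xg(\cdot,\alpha)$ and $N(\cdot,\alpha)$ are locally closed, and $g(\cdot,\alpha)$ is continuous. It follows that $-p(1)\in T_0(\alpha)$.

*Proof of (iii).* Put

$$
\mathcal H(t,w):=\int p(t;\alpha)\cdot h(t,w,\alpha)\,\Lambda(d\alpha).
$$

By (H2) and (H4), this function is finite and measurable on $\operatorname{Gr}\Omega$, apart from a null set of times. Apply (6.10) to $v_A$ and use Fubini's theorem. We obtain

$$
\int_A\mathcal H(t,v(t))\,dt\le\kappa\beta(v)|A|\quad\text{for all }A\subset S_v .
$$

Since $\mathcal H(t,v(t))=0$ off $S_v$, this proves (iii).

*Proof of (iv).* Suppose (iv) fails. Aumann's selection theorem provides a measurable $w(t)\in\Omega(t)$ with $\mathcal H(t,w(t))>0$ on a set of positive measure. On some subset $A$, still of positive measure, $k(t,w(t))+\bar k(t)$ is bounded. The control equal to $w$ on $A$ and to $\bar u$ elsewhere is then a test control. By (D) its index is zero, which contradicts (iii). □

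### 6.3. Proof of Theorem 3.3

**Sufficiency in (b).** The velocity increments of an augmentation are

$$
\big(h(t,w,\alpha),\ L_0(t,w)-L_0(t,\bar u(t))\big).
$$

We may take its function $k$ to dominate the original one, so that its test controls are also test controls for the original system. The added components do not depend on $\alpha$. Thus (H4) and (W) are inherited, and so is (D), by Lemma 2.1. Theorem 3.2 now applies.

**An auxiliary augmentation.** Take a test control $v$, a bound $M\geq1$ for $k(t,v(t))+\bar k(t)$ on $S_v$, and a bounded measurable scalar function $\omega$. Append the states

$$
\begin{aligned}
\dot y&=f(t,x,\bar u(t),\alpha),&y(0)&=x_0(\alpha),\\
\dot s_1&=\omega(t)\,\chi_{\{u=v(t)\ne\bar u(t)\}},&s_1(0)&=0,\\
\dot s_2&=(2k(t,u)+\bar k(t))\,\chi_{\{u\notin\{v(t),\bar u(t)\}\}},&s_2(0)&=0.
\end{aligned}
$$

The reference arcs are $(\bar x,\bar x,0,0)$, and (H2) holds with $3k+\bar k+\|\omega\|_\infty$ in place of $k$.

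Consider a process within distance $\epsilon\le\delta$ of the reference process, and put $E=\{t\in S_v\mid u(t)=v(t)\}$. By (H2), for every $\alpha$,

$$
\Big|x(1;\alpha)-y(1;\alpha)-\int_Eh_v(t;\alpha)\,dt\Big|\le M\epsilon|E|+s_2(1).\tag{6.11}
$$

We impose no endpoint constraints, and use costs that depend on $(x,y)$ only through $x-y$. Let $(p,q,p_1,p_2)$ belong to one of the sets $Q_\epsilon(\alpha)$. The adjoint inclusion shows that $q,p_1,p_2$ are constant and that $|\dot p|\le\bar k|p+q|$. The terminal condition gives $p(1)+q=0$. Hence $p$ is constant too.

On $S_v$, the increment of the Hamiltonian from $\bar u(t)$ to $v(t)$ is

$$
p\cdot h_v(t;\alpha)+p_1\omega(t).\tag{6.12}
$$

**Proof of (a).** Choose $\eta'\in(\eta,\beta(v))$. By the definition of the index, there are $A\subset S_v$ with $|A|>0$, and $\tau>0$, such that

$$
\sup_\alpha\big|[h_v(\cdot;\alpha)]_E-\bar h(\alpha)\big|>\eta'\quad\text{whenever }E\subset A,\ 0<|E|\le\tau,
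$$

where $\bar h(\alpha):=[h_v(\cdot;\alpha)]_A$. Use the auxiliary augmentation for $v_A$, with $\omega=1$ and

$$
g:=|x-y-s_1\bar h(\alpha)|-\eta s_1+s_2 .
$$

Then (H3) holds and $\bar J=0$. For a process within distance $\epsilon\le\min\{\tau,\delta\}$ of the reference process, $|E|=s_1(1)\le\tau$. By (6.11), its cost is at least $(\eta'-\eta-M\epsilon)|E|$. This is nonnegative for small $\epsilon$, so $\bar u$ gives a strong local minimizer.

Every subgradient of $g(\cdot,\alpha)$ has the form $(\ell,-\ell,-\ell\cdot\bar h(\alpha)-\eta,1)$ with $|\ell|\le1$. All costates in $Q_\epsilon(\alpha)$ therefore satisfy

$$
|p|\le1,\qquad p\cdot\bar h(\alpha)+p_1=\eta.\tag{6.13}
$$

The integral of (6.12) over $A$ is thus $\eta|A|$, as asserted.

**Necessity in (b).** Suppose first that (W) holds and (D) fails. Use the problem just constructed. By (W), $\bar h$ is continuous. Hence the elements of $\overline Q_0(\alpha)$ are constant arcs that still satisfy (6.13). Integrating (iv) over $A$, with $w=v(t)$, would give $\eta|A|\le0$. So no multipliers satisfying (i) and (iv) exist.

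Suppose next that (W) fails. Then there are a test control $v$ and a sequence $\alpha_i\to\alpha_0$ such that $h_v(\cdot;\alpha_i)$ has a weak\* limit $h_\infty$ whose integral differs from that of $h_v(\cdot;\alpha_0)$. Choose a unit vector $\ell$ and $\eta>0$ with

$$
\ell\cdot\int_{S_v}\big(h_\infty(t)-h_v(t;\alpha_0)\big)\,dt=2\eta .
$$

Use the auxiliary augmentation with $\omega=\ell\cdot h_\infty-\eta$ and

$$
g:=\ell\cdot(x-y)-s_1+s_2-\rho_{\mathcal A}(\alpha,\alpha_0).
$$

Again (H3) holds and $\bar J=0$. Evaluate $g$ at $\alpha_i$, use (6.11), and let $i\to\infty$. This shows that a process within distance $\epsilon$ of the reference process has cost at least $(\eta-M\epsilon)|E|$. So $\bar u$ gives a strong local minimizer.

For this cost, $\overline Q_0(\alpha)$ is empty when $\alpha\ne\alpha_0$, while $\overline Q_0(\alpha_0)=\{(-\ell,\ell,1,-1)\}$. Condition (i) therefore forces $\Lambda=\delta_{\alpha_0}$. But at $\alpha_0$, the integral of (6.12) over $S_v$ equals $2\eta-\eta|S_v|>0$. This contradicts (iv). □
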